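\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vSigma}{\bm{\Sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large Distributionally Robust Nodewise Regression via the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
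\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Xu and Zhou that the worst-case loss of nodewise regression over a Wasserstein ball is within a factor of 2 of a spectral-norm-regularized loss. The proof uses the triangle inequality and two translations of the data, and it needs no duality. We also show that the constants are sharp, and reprove their result on the size of the ball without its density assumption.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\noindent
A common way to find groups of related variables in high-dimensional data is to predict each variable from the others and read the groups off the fitted coefficients. This procedure is known as \emph{nodewise regression}. It is used in graphical model selection \citep{MB06} and subspace clustering \citep{EV13}. When variables outnumber observations, it has to be regularized.

\citet{WXZ22} obtain a regularizer from \emph{distributionally robust optimization} (DRO). They judge a coefficient matrix by its largest expected loss over a Wasserstein ball around the empirical distribution. Their main theorem places this worst-case loss between $f/2$ and $f$, where $f$ is an explicit convex function with a spectral-norm penalty. Their clustering method minimizes $f$, so the theorem is what connects the method to DRO.

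The original proof computes the worst-case loss by strong duality for optimal transport \citep{BM19} and then estimates the resulting formula. Direct arguments are known for upper bounds of this type \citep{MRVW22,CLT24}. The lower bound is where the original proof needs the absence of a duality gap. We observe that it already follows from shifting the whole sample by one fixed vector.

This note makes two contributions.
\begin{itemize}
\item We prove the main theorem of \citet{WXZ22}, with the same constants and for all data, radii and coefficient matrices, directly from the definition of the Wasserstein distance. Each bound takes one displayed line. An example with two variables shows that neither constant can be improved.
\item We prove their second theorem, which calibrates the radius, by writing down one linear transformation of the data. This removes duality from that result as well, together with the hypothesis that the data have a density.
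\end{itemize}

Section \ref{sec:background} fixes the notation and reviews earlier arguments. Section \ref{sec:main} presents the main theorem, and Appendix \ref{app:proof-main} contains its complete proof. The radius and the example are treated in Appendices \ref{app:radius} and \ref{app:example}.

\section{Nodewise Regression and Wasserstein Uncertainty}\label{sec:background}

\subsection{Problem setup}

Let $x_1,\ldots,x_n\in\R^d$ be arbitrary observations, $\vX:=(x_1,\ldots,x_n)^\top$ the data matrix, and $\bbP_n$ the empirical distribution. We write $\norm{\cdot}_2$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. For a random vector $Y$, put $\norm{Y}_{L^2}:=(\bbE\norm{Y}_2^2)^{1/2}$. The optimal transport cost associated with $c(u,w)=\norm{u-w}_2^2$ is
\[
\cD_c(\bbP,\bbP_n):=\inf\left\{\norm{U-W}_{L^2}^2:\ U\sim\bbP,\ W\sim\bbP_n\right\},
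\]
where $(U,W)$ ranges over all couplings. For $\delta\geq0$, define the uncertainty region $\cU_\delta(\bbP_n):=\{\bbP:\cD_c(\bbP,\bbP_n)\leq\delta\}$. The worst-case loss of $\vB\in\R^{d\times d}$ is
\[
V(\vB):=\sup_{\bbP\in\cU_\delta(\bbP_n)}\bbE_{\bbP}\left[\norm{X-\vB^\top X}_2^2\right].
\]
Distributionally robust nodewise regression minimizes $V(\vB)$ subject to $\diag(\vB)=0$. Throughout, we abbreviate $\vH:=\vI-\vB$.

\subsection{A review of existing arguments}

One line of work relates robustness to regularization through duality. \citet{BKM19} use it to recover the square-root Lasso, and \citet{CP20} obtain matrix-norm relaxations for regression with several responses. \citet{WXZ22} invoke the duality theorem of \citet{BM19}, maximize a quadratic function for each observation, and diagonalize $\vH\vH^\top$. This leads to
\begin{equation}\label{eq:dual}
V(\vB)=\inf_{\gamma>\lambda_1}\left\{\gamma\delta+\frac1n\sum_{t=1}^n\sum_{i=1}^d\frac{\gamma\lambda_i}{\gamma-\lambda_i}(q_i^\top x_t)^2\right\},
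\end{equation}
where $\lambda_1\geq\cdots\geq\lambda_d$ are the eigenvalues of $\vH\vH^\top$ and $q_1,\ldots,q_d$ are corresponding orthonormal eigenvectors. They then bound the fractions from each side and optimize over $\gamma$. Recently, \citet{NK26} have studied DRO and spectral-norm regularization for multivariate least squares. They reduce the Wasserstein ball to a Bures ball of second-moment matrices and work with a Lagrangian formula of the same type as \eqref{eq:dual}.

A second line of work pairs the triangle inequality with an explicit perturbation. The idea comes from robust least squares \citep{EL97,XCM10,BC18}, and \citet{MRVW22} apply it to DRO with a scalar response. \citet[Theorem 3.1]{CLT24} prove an upper bound for powers of Lipschitz losses, which includes the upper bound below. They also give a general lower bound in terms of separate worst-case problems at the individual observations. The inequality closest in form to the one below is due to \citet[Section IV]{RS22}. It concerns a scalar response under pointwise bounded attacks, and is deduced from an exact expression for the adversarial risk.

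Our proof belongs to the second line, and its upper-bound step is the standard one. With a scalar response, the perturbation can be aligned with the residual, which turns the triangle inequality into an equality. In nodewise regression the residual is a vector, and it need not point in the direction that is cheapest to perturb. We therefore give up alignment and cancel the cross term by symmetry, which is enough for the factor of 2. None of the results reviewed here is used in our proofs.

\section{Convex Relaxation without Duality}\label{sec:main}

\subsection{Bounding the worst-case loss}

The two quantities that govern $V(\vB)$ are
\[
a:=\frac{1}{\sqrt n}\norm{\vX-\vX\vB}_F
\qquad\text{and}\qquad
b:=\sqrt\delta\,\norm{\vI-\vB}_2 .
\]
The first is the root mean square of the residuals. The second is the largest change in a residual that a displacement of length $\sqrt\delta$ can produce.

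\begin{theorem}[{\citealp[Theorem 1]{WXZ22}}]\label{thm:main}
Let $f(\vB):=(a+b)^2$. For every $\vX\in\R^{n\times d}$, $\delta\geq0$ and $\vB\in\R^{d\times d}$,
\[
\frac{f(\vB)}{2}\ \leq\ a^2+b^2\ \leq\ V(\vB)\ \leq\ f(\vB).
\]
\end{theorem}

The intermediate bound $a^2+b^2$ also occurs in the original proof. Our proof, given in Appendix \ref{app:proof-main}, rests on two observations. A transport of cost $\delta$ moves the residual by at most $b$ in $L^2$, so the loss is at most $(a+b)^2$. On the other hand, a translation of cost $\delta$ can move every residual by the same vector of length $b$. The losses under this translation and its opposite average to exactly $a^2+b^2$.

Thus the duality theorem, the inner maximizations, the diagonalization and the optimization over $\gamma$ can all be omitted. Nothing is lost in the constants: Example \ref{ex:sharp} shows that $1/2$ and $1$ are the best possible, even for standardized data and $\diag(\vB)=0$.

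\subsection{Other uncertainty regions}

The upper bound uses only that the region is contained in $\cU_\delta(\bbP_n)$. The lower bound uses only that it contains the translates of $\bbP_n$ by vectors of length $\sqrt\delta$. Theorem \ref{thm:main} therefore holds, with the same $f$, for every region with these two properties. Examples are the Wasserstein balls of radius $\sqrt\delta$ and any order $p\in[2,\infty]$.

The proof also applies to the cost $\norm{u-w}^2$ for an arbitrary norm $\norm{\cdot}$ on $\R^d$, where \eqref{eq:dual} is no longer available. One measures $U-W$ and the translation in that norm, and replaces $\norm{\vH}_2$ by $\max\{\norm{\vH^\top v}_2:\norm{v}=1\}$.

\section{Conclusion}

The spectral-norm relaxation of distributionally robust nodewise regression can be justified without computing the worst-case loss. The triangle inequality shows that it is an upper bound, and the parallelogram law shows that it overestimates by a factor of at most 2. In particular, some rigid shift of the sample always attains at least half of the worst-case loss.

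\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof-main}

The loss under the law of $U$ is $\norm{\vH^\top U}_{L^2}^2$. For $W\sim\bbP_n$ we have $\norm{\vH^\top W}_{L^2}=a$, because the rows of $\vX\vH$ are the vectors $(\vH^\top x_t)^\top$.

\medskip
\noindent\emph{Upper bound.}
Let $\bbP\in\cU_\delta(\bbP_n)$, and let $(U,W)$ be a coupling of $\bbP$ and $\bbP_n$ with finite cost. By the triangle inequality in $L^2$,
\[
\norm{\vH^\top U}_{L^2}\leq\norm{\vH^\top W}_{L^2}+\norm{\vH^\top(U-W)}_{L^2}\leq a+\norm{\vH}_2\norm{U-W}_{L^2}.
\]
The left side depends only on $\bbP$, and the infimum of the right side over couplings is at most $a+b$. Hence $V(\vB)\leq(a+b)^2$.

\medskip
\noindent\emph{Lower bound.}
By the definition of the spectral norm, there is $\xi\in\R^d$ with $\norm{\xi}_2=\sqrt\delta$ and $\norm{\vH^\top\xi}_2=b$. The laws of $W+\xi$ and $W-\xi$ lie in $\cU_\delta(\bbP_n)$, since the couplings $(W\pm\xi,W)$ have cost $\delta$. By the parallelogram law,
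\[
V(\vB)\geq\frac{\norm{\vH^\top W+\vH^\top\xi}_{L^2}^2+\norm{\vH^\top W-\vH^\top\xi}_{L^2}^2}{2}=a^2+b^2\geq\frac{(a+b)^2}{2}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:radius}}\label{app:proof-radius}

The statement and notation are in Appendix \ref{app:radius}. Using positive semidefinite square roots, set
\[
\vS:=\vSigma_*^{1/2},\qquad \vM_n:=(\vS^{-1}\vSigma_n\vS^{-1})^{1/2},\qquad\text{so that}\qquad\vSigma_n=\vS\vM_n^2\vS .
\]
Assumption \ref{ass:clt} gives $\vSigma_n\to\vSigma_*$ in probability. Hence $\vM_n\to\vI$ in probability, and the probability $p_n$ that $\vM_n$ is singular tends to zero.

Fix data for which $\vM_n$ is invertible. Let $W\sim\bbP_n$ and $Y:=\vM_n^{-1}\vS^{-1}W$, so that $\bbE[YY^\top]=\vI$. The vector $\vS Y$ has second-moment matrix $\vSigma_*$, so its law is feasible in \eqref{eq:rwp}. Since $W=\vS\vM_nY$,
\[
\cR_n(\vH^*)\leq\norm{W-\vS Y}_{L^2}^2=\norm{\vS(\vM_n-\vI)}_F^2 .
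\]
The identity $\vS(\vM_n-\vI)(\vM_n+\vI)=(\vSigma_n-\vSigma_*)\vS^{-1}$ turns this into
\[
n\cR_n(\vH^*)\leq T_n:=\norm{\sqrt n\,(\vSigma_n-\vSigma_*)\,\vS^{-1}(\vM_n+\vI)^{-1}}_F^2 .
\]

Now let the data be random, and note that $T_n$ is defined even when $\vM_n$ is singular. By Slutsky's theorem, $T_n\Rightarrow\frac14\norm{\vZ\vS^{-1}}_F^2$. This limit equals $\bar\cR$, because $\vZ$ is a weak limit of symmetric matrices and so is almost surely symmetric. For bounded, continuous and non-decreasing $\varphi$, we conclude that
\[
\bbE\left[\varphi(n\cR_n(\vH^*))\right]\leq\bbE\left[\varphi(T_n)\right]+2p_n\sup|\varphi|\ \longrightarrow\ \bbE\left[\varphi(\bar\cR)\right].
\]
\qed

\section{Size of the Uncertainty Region}\label{app:radius}

In this appendix the observations are random, with common distribution $\bbP^*$ having finite second moments. Write $\vSigma_*:=\bbE_{\bbP^*}[XX^\top]$ and $\vSigma_n:=\frac1n\sum_{t=1}^nx_tx_t^\top$, and let $\Rightarrow$ denote weak convergence as $n\to\infty$ with $d$ fixed.

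\begin{assumption}\label{ass:clt}
The matrix $\vSigma_*$ is invertible, and $\sqrt n\,(\vSigma_n-\vSigma_*)\Rightarrow\vZ$ for some random matrix $\vZ$.
\end{assumption}

Let $\vB^*$ minimize $\bbE_{\bbP^*}\norm{X-\vB^\top X}_2^2$ subject to $\diag(\vB)=0$, and put $\vH^*:=\vI-\vB^*$. The normal equations say that $\vSigma_*\vH^*$ is diagonal. The robust Wasserstein profile function of \citet{BKM19} measures how far the sample must be moved for these equations to hold:
\begin{equation}\label{eq:rwp}
\cR_n(\vH^*):=\inf\left\{\cD_c(\bbP,\bbP_n):\ \bbE_{\bbP}[XX^\top]\,\vH^*\text{ is diagonal}\right\}.
\end{equation}
\citet{WXZ22} base their choice of $\delta$ on a quantile of $\bar\cR/n$, where $\bar\cR$ is the following asymptotic stochastic upper bound.

\begin{theorem}\label{thm:radius}
Suppose that Assumption \ref{ass:clt} holds, and let $Z_{\cdot1},\ldots,Z_{\cdot d}$ be the columns of $\vZ$. Then every bounded, continuous and non-decreasing $\varphi:\R\to\R$ satisfies
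\[
\limsup_{n\to\infty}\bbE\left[\varphi(n\cR_n(\vH^*))\right]\leq\bbE\left[\varphi(\bar\cR)\right],
\qquad
\bar\cR:=\frac14\sum_{i=1}^dZ_{\cdot i}^\top\vSigma_*^{-1}Z_{\cdot i}.
\]
\end{theorem}

This is the conclusion of Theorem 2 of \citet{WXZ22}. Their hypotheses include Assumption \ref{ass:clt} with Gaussian $\vZ$, and also require $\bbP^*$ to have a density. Their proof uses a dual representation of \eqref{eq:rwp} and a localization lemma for the multiplier, both from \citet{BKM19}. The proof in Appendix \ref{app:proof-radius} instead exhibits one feasible distribution, namely a linear image of $\bbP_n$ with second-moment matrix $\vSigma_*$. Matching second moments by a linear map is a standard device in Bures--Wasserstein geometry \citep{Gel90,BJL19}; see also \citet[Lemma 1.2]{NK26}. Related limit laws for Gaussian distributions are due to \citet{RMS16}.

\section{A Toy Example}\label{app:example}

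Two perfectly correlated variables suffice to show that both constants in Theorem \ref{thm:main} are sharp.

\begin{example}\label{ex:sharp}
Take $n=d=2$ and $x_1=-x_2=(1,1)^\top$, so that each coordinate has mean zero and variance one under $\bbP_n$. For $\beta\in[0,1)$, set
\[
\vB=\begin{pmatrix}0&\beta\\ \beta&0\end{pmatrix},\qquad
\varepsilon=\frac{1-\beta}{1+\beta},\qquad \delta=2\varepsilon^2 .
\]
The matrix $\vH$ is symmetric with $\norm{\vH}_2=1+\beta$, and $\vH W=(1-\beta)W$ for $W\sim\bbP_n$. Hence $a=b=\sqrt2\,(1-\beta)$ and $f(\vB)=4a^2$.

When $\beta=0$, the coupling $(2W,W)$ has cost $2=\delta$, and the loss under the law of $2W$ is $8=f(\vB)$. The upper bound is therefore attained.

For general $\beta$, let $(W+\Delta,W)$ be any coupling with finite cost. Expanding the square and applying the Cauchy--Schwarz inequality,
\begin{align*}
\norm{\vH(W+\Delta)}_{L^2}^2
&=a^2+2(1-\beta)^2\,\bbE[W^\top\Delta]+\norm{\vH\Delta}_{L^2}^2\\
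&\leq a^2+2\sqrt2\,(1-\beta)^2\norm{\Delta}_{L^2}+(1+\beta)^2\norm{\Delta}_{L^2}^2 .
\end{align*}
For each distribution in $\cU_\delta(\bbP_n)$, the infimum of $\norm{\Delta}_{L^2}$ over couplings is at most $\sqrt2\,\varepsilon$. It follows that $V(\vB)\leq2(1+\varepsilon)a^2=(1+\varepsilon)f(\vB)/2$. Together with Theorem \ref{thm:main}, this gives $V(\vB)/f(\vB)\to1/2$ as $\beta\uparrow1$.
\end{example}

\end{document}
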